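# The Query Complexity of Planning with Linear Optimal Value Functions: Dimension, Horizon and Actions Together

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online planning with a simulator in fixed-horizon Markov decision processes (MDPs) where $d$ features linearly realize (i) the optimal value function, (ii) the optimal action-value function, or (iii) both on the reachable states. For horizon $H$ and $A\ge d^{1/4}\wedge H^{1/2}$ actions, Weisz, Szepesvári and György (2022) proved a query lower bound of $2^{\Omega(d^{1/4}\wedge H^{1/2})}$. Their upper bound is $\mathrm{poly}((dH/\delta)^A)$ at accuracy $\delta$. We improve both bounds and show that, up to polynomial factors, the minimax query complexity is $e^{\Theta(\Lambda)}$, where
$$\Lambda=\min\Big\{d,\;\; A\ln\big(e+\tfrac dA\big),\;\; \sqrt{H\ln A\cdot\ln\big(e+\tfrac{d^2}{H\ln A}\big)}\Big\}.$$
The exception is when $d$, $A$ and $\sqrt H$ all agree up to subpolynomial factors. There our exponents may differ by a factor $O(\sqrt{\ln d})$. The lower bound uses deterministic transitions and allows global access to the simulator. The upper bound needs only local access, and allows stochastic transitions under (i) and (iii).

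## 1 Introduction

This paper asks how many simulator queries **online planning** requires in an MDP with horizon $H$, $A\ge2$ actions and an arbitrarily large state space. A planner is **called** at each state of an episode, queries the simulator, and returns the action to be executed. It is helped by $d$-dimensional **features**. Under **global access** it knows all states and features and may query anywhere. Under **local access** it may query only at states it has seen, and features are revealed as states appear.

A planner is **$\delta$-sound** for a class $\mathcal M$ if its expected return is within $\delta$ of optimal on every member of $\mathcal M$ and from every initial state. Its **query cost** is the worst-case expected number of queries in one call. Write $\mathcal C^\star_{\rm GA}(\mathcal M,\delta)\le\mathcal C^\star_{\rm LA}(\mathcal M,\delta)$ for the least query cost of a $\delta$-sound planner under the two kinds of access.

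We use the three classes of Weisz, Szepesvári and György (2022). In each, rewards lie in $[0,1]$, features have Euclidean norm at most $1$, and the unknown parameter satisfies $\|\theta^\star\|_2\le B$.

- $\mathcal M^{v}$: $v^\star(s)=\langle\varphi_v(s),\theta^\star\rangle$ at all states.
- $\mathcal M^{q}$: $q^\star(s,a)=\langle\varphi_q(s,a),\theta^\star\rangle$ at all state-action pairs.
- $\mathcal M^{v/q}$: both identities hold at all states reachable from an initial state.

Let $\mathcal M^{\rm Pdet}$ be the class with deterministic transitions and possibly random rewards. Below, $c$ and $C$ are positive absolute constants that may differ between statements, and $a\wedge b=\min(a,b)$.

**Theorem 1.1 (Lower bound with global access).** *Let $k$ be an integer and $\rho\ge1$ a real number with*
$$C\le k\le A\wedge H,\qquad k\rho\le d,\qquad k^2\ln(e\rho)\le H\min\{\ln A,\ \rho^{c}\ln(eA/k)\}.\tag{1}$$
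*If $\delta\le1/10$ and $B\ge C\min\{\rho,\ln^2d\}$, then for each $\mathcal M\in\{\mathcal M^v,\mathcal M^q,\mathcal M^{v/q}\}$,*
$$\mathcal C^\star_{\rm GA}(\mathcal M\cap\mathcal M^{\rm Pdet},\delta)\ge(e\rho)^{ck}.$$

**Theorem 1.2 (Upper bound with local access).** *Let $\mathcal M\in\{\mathcal M^v,\ \mathcal M^q\cap\mathcal M^{\rm Pdet},\ \mathcal M^{v/q}\}$, $\delta\le1\le B$ and $k_*=d\wedge A$. Then*
$$\mathcal C^\star_{\rm LA}(\mathcal M,\delta)\le\mathrm{poly}(d,H,A,B,1/\delta)\cdot\min\Big\{\Big(\frac{ed}{k_*}\Big)^{Ck_*},\ \min_{1\le k\le d}\Big(\frac{ed}{k}\Big)^{Ck}(4A)^{H/k}\Big\},\tag{2}$$
*where $k$ ranges over integers and the polynomial has absolute degree.*

Together these give the main result, with $\Lambda$ as in the abstract.

**Theorem 1.3 (Minimax query complexity).** *Let $\mathcal M$ be a class from Theorem 1.2, or its intersection with $\mathcal M^{\rm Pdet}$. Let $\delta\le1/10$ and $B\ge C\ln^2(ed)$. Then*
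$$\frac{c\Lambda}{\chi}-C\ln(dA)\le\ln(1+\mathcal C^\star_{\rm GA})\le\ln(1+\mathcal C^\star_{\rm LA})\le C\Lambda+C\ln\frac{dHAB}{\delta}$$
*with $\chi=\sqrt{\ln(ed)}$. For any fixed $\epsilon>0$, one can take $\chi=O_\epsilon(1)$ if $H\ge d^2$ or if*
$$\max\{d,A,\sqrt H\}\ge\min\{d,A,\sqrt H\}^{1+\epsilon}.$$

Section 2 compares these results with earlier work, and Section 3 fixes notation. Theorem 1.1 is proved in Section 4 and Theorem 1.2 in Section 5. Appendix A contains the calculation that yields Theorem 1.3.

## 2 Discussion and related works

Weisz et al. (2021a) showed that linear $q^\star$ does not make planning tractable when there are exponentially many actions. For linear $v^\star$, Weisz et al. (2021b) gave TensorPlan, whose cost is polynomial for fixed $A$. They also proved an exponential lower bound for infinite horizons. The closest work is that of Weisz, Szepesvári and György (2022), who obtained finite-horizon hardness with polynomially many actions and extended TensorPlan to the classes in Theorem 1.2.

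> *How does the complexity depend on $d$, $H$ and $A$ jointly?*

Theorem 1.3 answers this question outside one corner of the parameter space. The table shows three special cases, with polynomial factors suppressed.

| Work | Setting | Query complexity |
|---|---|---|
| Weisz et al. (2021a) | $\mathcal M^q$, $A=2^{\Omega(d\wedge H)}$ | $2^{\Omega(d\wedge H)}$ |
| Weisz et al. (2022) | $A\ge d^{1/4}\wedge H^{1/2}$ | $2^{\Omega(d^{1/4}\wedge H^{1/2})}$ |
| Weisz et al. (2021b, 2022) | any $A$ | $(dH/\delta)^{O(A)}$ |
| Kane et al. (2023) | deterministic transitions, $A=3$ | $\exp\tilde O(d\wedge\sqrt H)$ |
| This work | $A\ge d$, $H\ge d^2$ | $2^{\Theta(d)}$ |
| This work | $A\le d$, $H\ge A^2\ln(ed/A)$ | $(ed/A)^{\Theta(A)}$ |
| This work | $H\le A\le d$ | $\exp\Theta(\sqrt{H\ln A\ln d})$ |

Theorem 1.1 contains both lower bounds in the table. In particular, $\rho=1$ gives $2^{\Omega(d\wedge A\wedge\sqrt H)}$ with constant $B$ and $\delta$. When $d=H=A$, the few-actions bound was $2^{\Omega(d^{1/4})}$, while the answer is $d^{\Theta(\sqrt d)}$. Theorem 1.2 removes the factor $(H/\delta)^{O(A)}$ from the TensorPlan bound and replaces $d^{O(A)}$ by $(ed/A)^{O(A)}$ for $A\le d$.

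Two related lines of work concern different questions. Kane et al. (2023) prove conditional lower bounds on running time, whereas ours are unconditional bounds on queries. Du et al. (2021) obtain polynomial sample complexity when both value functions are linear at *all* states and the features are known in advance.

Several ideas are borrowed.

- Hiding exponentially small differences in Bernoulli rewards is due to Weisz et al. (2021a). Guessing a hypercube corner in rounds, and stopping at a close guess, is due to Weisz et al. (2022), as is the reduction from $q^\star$ to $v^\star$ in Section 5.4.
- Lemma 4.1 rests on the null-space property of expanders (Berinde et al., 2008). Its proof follows the dual-witness argument of Feldman et al. (2007).
- Multiplying the Bellman residuals of all actions is the device of TensorPlan, which combines it with an eluder argument (Russo and Van Roy, 2013).
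- Section 5.3 uses ellipsoids in tensor powers, as in Barvinok (2003). Optimal design appears in planning in Lattimore et al. (2020).

The results have limitations. We do not determine the exponent up to a constant when $d$, $A$ and $\sqrt H$ nearly coincide. The full range of the lower bound needs polylogarithmic $B$. The upper bound does not cover $\mathcal M^q$ with stochastic transitions. Our planner is not computationally efficient, and our absolute constants are very large.

## 3 Notation and problem setup

### 3.1 Notation

Let $[n]=\{1,\dots,n\}$ and $[0]=\emptyset$. For a vector $w$, let $w_J$ be its restriction to the coordinates in $J$. We write $\mathcal B(R)$ for the closed Euclidean ball of radius $R$ about the origin, and $\mathbb I\{\cdot\}$ for an indicator. Auxiliary symbols in Sections 4 and 5 are local to their section.

### 3.2 Episodic MDPs and online planning

The finite state space is split into stages $\mathcal S_0,\dots,\mathcal S_{H-1}$ and $\mathcal S_H=\{\bot\}$. The initial states form $\mathcal S_0$. From $\mathcal S_h$, every action leads into $\mathcal S_{h+1}\cup\{\bot\}$. The state $\bot$ is absorbing and pays nothing, and we take its features to be zero.

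A query $(s,a)$ returns a fresh reward and next state $(R,S')$, together with the features of $S'$. The optimal values satisfy
$$q^\star(s,a)=\mathbb E[R+v^\star(S')],\qquad v^\star(s)=\max_aq^\star(s,a).$$
Planners may randomize and may keep memory between the calls of an episode.

## 4 Lower bound (the proof of Theorem 1.1)

### 4.1 Overview

The secret is a point $w$ of a large set $W\subseteq\{0,1\}^n$. We build a tree whose nodes carry functions $\ell_s$ of $w$. For almost all $w$, the value at a node is the maximum of the values at its children. The functions at the leaves are almost constant, so noisy rewards there reveal almost nothing.

Each round starts with an affine function having small coefficients. The agent makes a guess, discards almost all the weight that supports the guess, and then makes the function affine again. The new coefficients are small on average, but a few may be large. The choice of $W$ lets us spread these out without changing the function on $W$. Thus each round shrinks the coefficients by a large factor, using a number of features only linear in $n$.

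### 4.2 Two combinatorial tools

Throughout this section, $D$ is an integer exceeding a sufficiently large absolute constant $D_0-1$.

**Lemma 4.1 (Flattening).** *For every $n$ there is $W\subseteq\{0,1\}^n$ with $|W|\ge2^ne^{-n/16}$ and the following property. For each $u\in\mathbb R^n$ there is $\tilde u$ such that $\langle u-\tilde u,w\rangle$ is constant on $W$ and*
$$\|\tilde u\|_\infty\le5\|u\|_\infty/D+D^7\|u\|_1/n.$$

*Proof.* Put $s=n/D^7$. If $s\le1$, take the whole cube and $\tilde u=u$.

Otherwise, let each $i\in[n]$ pick $D$ independent uniform neighbours among $R=\lceil n/D\rceil$ rows. A set of $j\le2s$ coordinates has fewer than $(D-2)j$ neighbours only if at least $2j$ of its picks repeat an earlier pick. The probability that some $j$-set does this is at most
$$\binom nj\binom{Dj}{2j}\Big(\frac{Dj}R\Big)^{2j}\le\Big(\frac{e^3D^6j}{4n}\Big)^j\le\Big(\frac{e^3}{2D}\Big)^j.$$
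These bounds sum to less than one. So we can fix a graph in which $|N(I)|\ge(D-2)|I|$ whenever $|I|\le2s$, where $N(I)$ is the set of neighbours of $I$.

Let $G\in\{0,1\}^{R\times n}$ be its incidence matrix. On the cube, $Gw$ is a nonnegative integer vector with sum at most $Dn$. It therefore takes at most
$$\binom{Dn+R}{R}\le(e(D^2+1))^{2n/D}\le e^{n/16}$$
values. Let $W$ be a largest fibre of $w\mapsto Gw$.

Given $u$, let $I=\{i:|u_i|>\|u\|_1/s\}$, so $|I|\le s$. If $I$ is empty, take $\tilde u=u$. Otherwise let $I'$ consist of the coordinates outside $I$ with at least five neighbours in $N(I)$. Then $|I'|<|I|$, since otherwise $I$ and $|I|$ members of $I'$ would form a set of size $2|I|$ with at most $(2D-5)|I|$ neighbours.

By Hall's theorem, there are disjoint sets $N_i\subseteq N(\{i\})$ of size $D-2$ for $i\in I\cup I'$. Define $z\in\mathbb R^R$ to equal $u_i/(D-2)$ on $N_i$ for $i\in I$, and zero elsewhere. Put $\tilde u=u-G^\top z$. Then $\langle u-\tilde u,w\rangle=\langle z,Gw\rangle$ is constant on $W$.

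For $i\in I$, the rows in $N_i$ cancel $u_i$, and at most two other rows contribute. For $i\in I'$, at most two rows contribute, and for every other $i$, at most four. Hence $|\tilde u_i|\le4\|u\|_\infty/(D-2)+\|u\|_1/s$. ∎

Now fix an integer $1\le b\le D$ and a positive multiple $m$ of $b$. Set
$$r=20000\lceil\ln D\rceil,\quad n=mr,\quad K=D^8,\quad S=D^6,\quad t=3010m.$$
Split $[n]$ into *clusters* of size $b$. We use the following terms.

- A *block* is a union of $r$ clusters.
- An *edge* of a block contains one coordinate from each of its clusters.
- A *matching* is a partition of a block into $b$ edges.
- A *cell* is a list of $S$ matchings of one block.

A set $T\subseteq[n]$ *activates* a cell if it contains one of the cell's edges. For a coordinate $i$ of a block $\sigma$, let $p_{\sigma,i}(T)$ be the probability that a uniform edge of $\sigma$ through $i$ lies in $T$.

**Lemma 4.2.** *There is a list of $Km/b$ blocks covering each coordinate exactly $K$ times, with cells $(\sigma,1),\dots,(\sigma,b)$ for each listed block $\sigma$, such that:*

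1. *For all $T$, $\sigma$, $j$ and $i\in\sigma$, let $p_{\sigma,j,i}(T)$ be the fraction of matchings of $(\sigma,j)$ whose edge through $i$ lies in $T$. Then $|p_{\sigma,j,i}(T)-p_{\sigma,i}(T)|\le D^{-2}$.*
2. *Every $T$ with $|T|\le3n/4$ activates at most $t$ cells.*

*Proof.* Take $K$ independent uniform partitions of the clusters into $m/b$ blocks. Let $U$ contain at most $6/7$ of the clusters. Call a block *$U$-heavy* if at least $0.99r$ of its clusters lie in $U$.

Clusters within a partition are sampled without replacement. Thus $j$ specified blocks are all $U$-heavy with probability at most
$$\Big[\binom r{r/100}(6/7)^{0.99r}\Big]^j\le e^{-0.09rj}.$$
Take $j=10m/b$. The union bound over $U$ and the $j$ blocks is at most $2^{n/b}(Ke^{-0.09r})^j<1$, since $K\le e^{r/2500}$. Fix partitions for which every such $U$ has fewer than $10m/b$ heavy blocks.

By Hoeffding's inequality, a cell of independent uniform matchings violates item 1 with probability at most $2br\,2^{br}e^{-2D^2}\le1/2$. Draw all $Km$ cells independently, each conditioned on satisfying item 1.

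Fix $T$ with $|T|\le3n/4$. Let $U$ consist of the clusters in which $T$ has density above $7/8$. These are at most $6/7$ of all clusters. In a block that is not $U$-heavy, a uniform edge lies in $T$ with probability at most $(7/8)^{r/100}\le e^{-r/800}$. Each cell of that block is therefore activated with probability at most $2Sb\,e^{-r/800}$.

Since $2SbK\le D^{16}\le e^{r/1250}$, the probability that some $T$ activates $3000m$ such cells is at most
$$2^n\big(2SbK\,e^{-r/800}\big)^{3000m}\le2^ne^{-1.35n}<1.$$
Heavy blocks account for at most $10m$ further cells. ∎

We count edges with multiplicity. There are $M=KSbm$ edges, and each coordinate lies in $\Delta=KSb$ of them, so $Mr=n\Delta$.

### 4.3 Abstract game

Fix an integer $g\ge1$ with $gb\le t$ and $t4^g\le A$. Say that $w$ is *close* to $x$ if they agree on more than $3n/4$ coordinates. By Hoeffding's inequality and Lemma 4.1, for every $x$,
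$$\text{at most a fraction }e^{-n/16}\text{ of }W\text{ is close to }x.\tag{3}$$

The game has $5000m$ rounds, numbered from $0$. Each position carries a function of $w$. In round $\tau$, let $\lambda=D^{-\tau/2}/(4n)$. The function at the start of the round has, on $W$, the form
$$\xi+\sum_{i=1}^n\psi_i(w_i),\qquad\psi_i:\{0,1\}\to[0,\lambda].\tag{4}$$
Initially $\xi=3/4$ and $\psi_i\equiv1/(4n)$, so the function equals $1$. Define
$$h_e(w)=\frac1\Delta\sum_{i\in e}\psi_i(w_i)\in[0,r\lambda/\Delta].$$
Then (4) equals $\xi+\sum_eh_e(w)$. A round has three phases.

**Phase 1: guess.** The agent announces bits $x_1,\dots,x_n$. After $j$ bits, the function is
$$\xi+\sum_eh_e(w)\,\mathbb I\{w_{e\cap[j]}=x_{e\cap[j]}\}.$$
Announcing a bit never increases the value at $w$. The choice $x_j=w_j$ preserves it.

Let $T(w)=\{i:w_i=x_i\}$. The phase ends with $\xi+\sum_\sigma F_\sigma$, where $F_\sigma=\sum_{j=1}^bF_{\sigma,j}$ and
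$$F_{\sigma,j}(w)=\sum_{e\in(\sigma,j)}h_e(x)\,\mathbb I\{w_e=x_e\}=\frac1{Kb}\sum_{i\in\sigma}\psi_i(x_i)\,p_{\sigma,j,i}(T(w)).$$
This function vanishes unless $T(w)$ activates $(\sigma,j)$. On the whole cube,
$$0\le F_{\sigma,j}\le\frac{r\lambda}K,\qquad|F_\sigma-bF_{\sigma,j}|\le\frac{2r\lambda}{KD}.\tag{5}$$
For the second bound, Lemma 4.2(1) puts both terms within $br\lambda/(KD^2)$ of $K^{-1}\sum_{i\in\sigma}\psi_i(x_i)p_{\sigma,i}(T(w))$. Also, a coordinate of $\sigma$ lies in $Sb$ edges of its cells, so flipping it changes $F_\sigma$ by at most $r\lambda/K$.

**Phase 2: discard.** All blocks start *alive*. Let $E$ be the current set of alive blocks, and let $p=\lceil t/(gb)\rceil$. Since $gb\le t$, we have $2gp\le4t/b$.

While $|E|\ge4t/b$, use a fixed rule to form $2gp$ disjoint groups, each of $\lfloor|E|/(2gp)\rfloor$ alive blocks. Arrange the groups into $p$ bundles of $2g$ groups. A move selects a bundle, an index $j\in[b]$, and $g$ groups of that bundle. Every block $\sigma$ in the selected groups dies, and $bF_{\sigma,j}$ is subtracted from the function.

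There are $pb\binom{2g}g\le t4^g$ possible moves, and none increases the function. Each kills at least $|E|/(4p)$ blocks, so the phase lasts at most $\lceil4p\ln K\rceil\le pr$ moves.

Suppose $w$ is not close to $x$, so at most $t$ cells are activated. The $pb\ge t/g$ pairs of a bundle and an index refer to disjoint sets of cells. Some pair therefore has at most $g$ activated cells, and at least $g$ groups of its bundle contain none of them. Selecting these groups preserves the value at $w$.

**Phase 3: linearize.** Let $F$ be the function at the end of Phase 2, viewed on the whole cube. Let $\nu_i\le K$ count the alive blocks containing $i$. A dead block contributes $F_\sigma-bF_{\sigma,j}$ for some $j$. By (5) and the remark after it, flipping coordinate $i$ changes $F$ by at most
$$\beta_i=\nu_i\,r\lambda/K+4r\lambda/D,\qquad\text{where}\qquad\sum_i\nu_i\le4tr=12040n.$$
The agent announces bits $y_1,\dots,y_n$. After $j$ bits, the function is
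$$F(y_1,\dots,y_j,w_{j+1},\dots,w_n)-\sum_{i\le j}\beta_i\,\mathbb I\{w_i\ne y_i\}.$$
By the choice of $\beta_j$, announcing $y_j$ never increases the value at $w$. The choice $y_j=w_j$ preserves it.

The final function is affine, with coefficients $\pm\beta_i$. Apply Lemma 4.1 to the part $\pm\nu_ir\lambda/K$ of these coefficients. On $W$, the function then equals an affine function whose coefficients have magnitude at most
$$(5+12040+4)\,r\lambda/D\le\lambda/\sqrt D.$$
It thus has the form (4) for the next round.

**The tree.** Within each phase, merge consecutive moves into single steps. If a move has at most $a$ options, $\lfloor\ln A/\ln a\rfloor$ moves fit in a step with at most $A$ options. This gives a tree with at most $A$ children per node and a function $\ell_s$ at each node $s$.

Call $s$ *special for $w$* if its next step belongs to Phase 2 and $w$ is close to that round's guess $x$.

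**Lemma 4.3.** *The tree has the following properties, for $w\in W$.*

1. *At an internal node, $\ell_s(w)\ge\max_{s'}\ell_{s'}(w)$, where $s'$ ranges over the children. Equality holds unless $s$ is special for $w$.*
2. *All $\ell_s(w)$ lie in $[0,1]$. At a leaf, $\ell_s$ varies by at most $e^{-n/16}$ over $W$.*
3. *The node reached by the first guess $x$ has $\ell_s(w)\le4/5$ unless $w$ is close to $x$.*
4. *The depth is $O\big(m+\frac{mn}{\ln A}\big(1+\frac{\ln(t4^g)}{gb}\big)\big)$.*

*Proof.* Item 1 was checked for each move and survives merging.

A round starts with value at most $\xi+n\lambda$. By (5), it ends with value at least
$$\xi-2n\lambda/D-\sum_i\beta_i\ge\xi-n\lambda.$$
Values never increase, and the total decrease is at most $\sum_\tau D^{-\tau/2}/2\le1$. At a leaf, (4) bounds the variation by $D^{-2500m}\le e^{-n/16}$. This proves item 2.

For item 3, Lemma 4.2(2) and (5) give $\ell_s(w)\le3/4+tr\lambda/K\le4/5$.

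Finally, a phase of $N$ moves with at most $a$ options takes at most $1+2N\ln a/\ln A$ steps. Since $pr=O(n/(gb))$, item 4 follows. ∎

### 4.4 The hard MDP class and its realizability

**Lemma 4.4.** *There are vectors $\varphi(s)$ and $\theta_w$, of dimension at most $mD^{30000}$, with $\|\varphi(s)\|_2\le1$, $\|\theta_w\|_2\le4rb$ and $\ell_s(w)=\langle\varphi(s),\theta_w\rangle$ for all $s$ and all $w\in W$.*

*Proof.* For each edge $e$, list the sets $J=\{i\}\cup(e\cap[j])$ and $J=e\setminus[j]$, for $i\in e$ and $0\le j\le n$. There are at most $(r+1)^2$ distinct such sets. Put
$$\theta_w=2rb\,\Big(1,\ \frac w{\sqrt n},\ \frac{(\mathbb I\{w_J=z\})_{e,J,z}}{(r+1)\sqrt M}\Big),$$
where $z$ ranges over $\{0,1\}^J$. Its norm is at most $2\sqrt3\,rb$. Its dimension is at most $1+n+M(r+1)^22^r\le mD^{30000}$.

The formulas for the three phases express every $\ell_s$ as
$$\xi'+\langle u,w\rangle+\sum_{e,J,z}\alpha_{e,J,z}\,\mathbb I\{w_J=z\}.$$
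Here $\|u\|_\infty\le2r\lambda$, and $\sum_{J,z}|\alpha_{e,J,z}|\le2br\lambda/\Delta$ for each $e$. Moreover $|\xi'|\le2$, since (4) and Lemma 4.3(2) give $|\xi|\le1$, and $\sum_i\beta_i\le1$. Take
$$\varphi(s)=\frac1{2rb}\big(\xi',\ \sqrt n\,u,\ (r+1)\sqrt M\,\alpha\big).$$
Using $Mr=n\Delta$ and $n\lambda\le1/4$, its norm is at most $\big(2+r/2+b(r+1)/2\big)/(2rb)\le1$. ∎

At each internal node $s$, fix a surjection $a\mapsto sa$ from $[A]$ onto its children. Call a node *terminal for $w$* if it is a leaf or is special for $w$. We define two MDPs for each $w\in W$. Both start at the root and have deterministic transitions.

- **$M^v_w$.** The states are the nodes and $\bot$. At a terminal node $s$, every action pays a Bernoulli reward of mean $\ell_s(w)$ and leads to $\bot$. Elsewhere, action $a$ pays zero and leads to $sa$.
- **$M^q_w$.** The states are the internal nodes and $\bot$. If $sa$ is terminal, action $a$ at $s$ pays a Bernoulli reward of mean $\ell_{sa}(w)$ and leads to $\bot$. Otherwise it pays zero and leads to $sa$.

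Set $\varphi_v(s)=\varphi(s)$ and $\varphi_q(s,a)=\varphi(sa)$. Neither the state spaces nor the features depend on $w$.

Backward induction with Lemma 4.3(1) gives $v^\star(s)=\ell_s(w)$ at every node of $M^v_w$. It also gives $q^\star(s,a)=\ell_{sa}(w)$ throughout $M^q_w$. In $M^q_w$, no reachable node is special, so $v^\star(s)=\ell_s(w)$ holds at every reachable node.

Provided the depth, dimension and norm fit the parameters, we therefore have
$$M^v_w\in\mathcal M^v,\qquad M^q_w\in\mathcal M^q\cap\mathcal M^{v/q}.$$

### 4.5 From the game to the query bound

**Lemma 4.5.** *On either family of MDPs, a $1/10$-sound planner has query cost at least $e^{n/32}$.*

*Proof.* Let $Q$ be the query cost, and draw $w$ uniformly from $W$. The planner's first actions, at most $n$ of them, determine the first guess $x$. The actual transitions reveal nothing about $w$ before this guess is complete. The optimal value is $1$, so Lemma 4.3(3) and soundness give
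$$\mathbb P(w\text{ is close to }x)\ge1/2.$$

Fix $w_0\in W$. Consider a reference MDP, defined in the same way, in which no node is special and leaf rewards have means $\ell_s(w_0)$. Run the planner on the true and reference MDPs with the same internal randomness. Generate corresponding Bernoulli rewards from a common uniform variable. The reference run is independent of $w$.

Each query of the reference run concerns one node. By (3) and Lemma 4.3(2), its answers in the two MDPs differ with probability at most $e^{-n/16}$. The reference guess is close to $w$ with probability at most $e^{-n/16}$.

Let $N=\lfloor e^{n/16}/4\rfloor$. If the true run completes its guess with fewer than $N$ queries, and the first $N-1$ answers agree, the two guesses coincide. Markov's inequality and a union bound give
$$\frac12\le\frac{nQ}N+Ne^{-n/16}\le\frac{nQ}N+\frac14.$$
Hence $Q\ge N/(4n)\ge e^{n/32}$, since $n\ge r$ is large. ∎

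*Proof of Theorem 1.1.* For a small absolute constant $c_1$, choose
$$D=D_0\lceil\rho^{1/30000}\rceil,\qquad b=D\wedge\lfloor\ln k\rfloor,\qquad m=b\lfloor c_1k/b\rfloor,$$
$$g=\lfloor\log_4(4A/k)\rfloor\wedge\lfloor(\ln k)/b\rfloor.$$
We fix $D_0$ first, then $c_1$, and then the constants $c\le1/30000$ and $C$ of the theorem. For $k\ge C$ we have
$$c_1k/2\le m\le c_1k,\qquad g\ge1,\qquad gb\le\ln k\le t,\qquad t4^g\le A\wedge k^3.$$
So the construction applies, with $r=\Theta(\ln(e\rho))$.

The dimension is at most $c_1k(2D_0)^{30000}\rho\le d$, and we pad with zeros. The parameter norm is at most $4rb=O(\min\{\rho,\ln^2d\})$, hence at most $B$.

Next, $gb=\Omega(\min\{D\ln(eA/k),\ln k\})$ and $\ln k\le\ln A$. By Lemma 4.3(4) and (1), the depth is
$$O\Big(m+\frac{m^2r}{\min\{\ln A,\ D\ln(eA/k)\}}\Big)=O(c_1H).$$
The implied constant does not depend on $c_1$, so the depth is less than $H$. Finally $n=mr=\Theta(k\ln(e\rho))$, and Lemma 4.5 completes the proof. ∎

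## 5 Beyond TensorPlan: the proof of Theorem 1.2

We first estimate $v^\star(s)$ at a given state $s$, to accuracy $\eta\le1$ and with failure probability $\zeta$. We assume only that $v^\star=\langle\varphi,\theta^\star\rangle$ on the states reachable from $s$.

### 5.1 Probes and walks

The estimator maintains a compact set $\Theta$, initially $\mathcal B(B)$, and uses a tolerance $\varepsilon$ chosen below.

A **probe** at a state $s'$ samples each action $N$ times. Let $\hat r_a$ be the mean reward and $\hat p_a$ the mean next-state feature of action $a$. Define
$$f_a(\theta)=\langle\varphi(s')-\hat p_a,\theta\rangle-\hat r_a.$$
The probe removes from $\Theta$ every $\theta$ with $|\min_af_a(\theta)|>\varepsilon$.

A **walk** uses a convex function $\omega:\mathbb R^d\to\mathbb R$ with $\omega(0)=0$, fixed during the walk. It starts at $s_0=s$. At $s_h$ it performs a probe and moves to a sampled successor $s_{h+1}$ that maximizes $\omega(\varphi(s_{h+1}))$. It reaches $\bot$ within $H$ probes. By convexity, the probe at $s_h$ satisfies
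$$\max_a\omega(\hat p_a)\le\omega(\varphi(s_{h+1})).\tag{6}$$

The estimator performs walks as long as $\{\langle\varphi(s),\theta\rangle:\theta\in\Theta\}$ has diameter greater than $\eta$. It then returns any member of this set. If $\Theta$ becomes empty, it stops and returns zero.

We give two rules for choosing $\omega$. Each has a deterministic bound $J$ on the number of walks, independent of $N$. Take
$$N=\lceil(H/\varepsilon)^2\ln(2AJH/\zeta)\rceil.$$
Each sample $R+v^\star(S')$ lies in $[0,H]$. By Hoeffding's inequality and the Bellman equation, $\theta^\star$ survives all probes with probability at least $1-\zeta$. The output is then $\eta$-accurate. The number of queries is at most
$$JHAN.\tag{7}$$

### 5.2 Few actions or small dimension

We use two facts about a convex body $\mathcal K\subset\mathbb R^d$ with centroid $o$.

- Every closed halfspace containing $o$ contains at least a $1/e$ fraction of the volume of $\mathcal K$ (Grünbaum, 1960).
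- $\operatorname{vol}\big((\mathcal K-o)\cap(o-\mathcal K)\big)\ge2^{-d}\operatorname{vol}\mathcal K$ (Milman and Pajor, 2000).

Put $\gamma=\eta/(8dH)$ and $\Gamma=6B/\gamma$. Choose the remaining parameters as follows.

- If $A\ge d$, take $\tau=2^{-d-3}$, $T=2\cdot6^d+1$ and $\varepsilon=\gamma/4$.
- If $A<d$, take $\tau=1/10$ and
$$T_0=16\lceil A\log_2\Gamma\rceil\binom{d+A}A,\qquad T=\lceil4e^AT_0\rceil,\qquad\varepsilon=\frac{\gamma}{4\sqrt{T_0}\,(2+d/A)^A}.$$

Group the walks into *epochs* of $T$ walks. At the start of an epoch, let $\mathcal K=\operatorname{conv}\Theta+\mathcal B(\varepsilon/2)$, and let $o$ be its centroid. Each walk of the epoch uses
$$\omega(x)=\max_{\theta\in\Theta}\langle x,\theta-o\rangle,$$
with $\Theta$ taken at the start of that walk.

**Lemma 5.1.** *If an epoch is completed with $\Theta$ nonempty, the resulting body $\mathcal K'$ satisfies $\operatorname{vol}\mathcal K'\le(1-\tau)\operatorname{vol}\mathcal K$.*

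*Proof.* Suppose not, and normalize volume so that $\operatorname{vol}\mathcal K=1$. Then $\mathcal K'\subseteq\mathcal K$ misses less than $\tau\le1/10$ of the volume.

**Each walk finds a violated equation.** The range of $\langle\varphi(s),\cdot\rangle$ on $\mathcal K$ has length greater than $\eta$. The body contains the cones joining any level section of this functional to its two extreme points. Consequently, a slab corresponding to an interval of length $y$ has volume at most $dy/\eta$. Grünbaum's inequality and $1/e-1/10>1/4$ now give
$$\max_{\theta\in\mathcal K'}\langle\varphi(s),\theta-o\rangle\ge\eta/(4d)=2H\gamma.$$
Thus every walk of the epoch starts with $\omega(\varphi(s))\ge2H\gamma-\varepsilon/2>H\gamma$. It ends with value zero.

Walk $i$ therefore has a step, from some $s_h$, at which $\omega$ falls by more than $\gamma$. Let $f^i_a$ be the functions of that probe, and let $\theta_i$ attain the maximum defining $\omega(\varphi(s_h))$. By (6), for every $a$,
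$$f^i_a(\theta_i)-f^i_a(o)=\langle\varphi(s_h)-\hat p_a,\theta_i-o\rangle>\gamma.$$
Set $g^i_a=f^i_a+2\varepsilon$. These affine functions are $2$-Lipschitz, and $\theta_j$ survived walk $i$ whenever $i<j$. Hence
$$g^i_a\ge0\text{ on }\mathcal K',\qquad g^i_a(\theta_i)>g^i_a(o)+\gamma,\qquad0\le\min_ag^i_a(\theta_j)\le3\varepsilon\quad(i<j).\tag{8}$$

**Case $A\ge d$.** The symmetric convex set $L=(\mathcal K'-o)\cap(o-\mathcal K')$ has volume at least $2^{-d}-2\tau\ge2^{-d-1}$. If $\theta_j-\theta_i\in L$ for some $i<j$, then for every $a$,
$$g^i_a(\theta_j)=g^i_a(\theta_i)-g^i_a(o)+g^i_a(o+\theta_j-\theta_i)>\gamma>3\varepsilon.$$
This contradicts (8). So the sets $\theta_i+L/2$ are disjoint. They lie in $\mathcal K+(\mathcal K-o)/2$, which has volume $(3/2)^d$. This forces $T\le2\cdot6^d$, a contradiction.

**Case $A<d$.** We have $o\in\mathcal K'$, since otherwise $\mathcal K'$ would miss a halfspace containing $o$. Thus $g^i_a(\theta_i)>\gamma$. Define
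$$\bar g_i=\frac1A\sum_a\frac{g^i_a}{g^i_a(\theta_i)},\qquad P_i=\prod_a\frac{g^i_a}{g^i_a(\theta_i)}.$$
Then $\bar g_i(\theta_i)=P_i(\theta_i)=1$ and $\bar g_i(o)\le1$. By Grünbaum's inequality, $\mathcal K_i=\mathcal K'\cap\{\bar g_i\le1\}$ has volume at least $1/4$.

Put $\alpha=A/(A+d)$. Each set $\alpha\theta_i+(1-\alpha)\mathcal K_i$ lies in $\mathcal K$ and has volume at least $e^{-A}/4$. Some point $y$ therefore belongs to $T_0$ of these sets. Keep only their indices, and renumber them in order.

Write $y=\alpha\theta_j+(1-\alpha)x_j$ with $x_j\in\mathcal K_j$. The representation with index $i$ gives $\bar g_i(y)\le1$. Since $\bar g_i(x_j)\ge0$, the one with index $j$ then gives
$$\bar g_i(\theta_j)\le1/\alpha=1+d/A.$$
For $i<j$, all factors of $P_i(\theta_j)$ are nonnegative, and one is at most $3\varepsilon/\gamma$. Replace that factor by $1$ and apply the AM–GM inequality. This yields
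$$0\le P_i(\theta_j)\le(3\varepsilon/\gamma)(2+d/A)^A\le T_0^{-1/2}.\tag{9}$$

Write $P_i(\theta_j)=\langle u_i,z_j\rangle$, with $z_j=(1,\theta_j)^{\otimes A}$ and $u_i$ a symmetric tensor. The space of these tensors has dimension $n_A=\binom{d+A}A$. We have $\|z_j\|_2\le(2B)^A$ and $\|u_i\|_2\le(3/\gamma)^A$.

On this space let $V_j=(2B)^{-2A}I+\sum_{i<j}u_iu_i^\top$. By (9), $z_j^\top V_jz_j\le2$. Since $\langle u_j,z_j\rangle=1$, Cauchy–Schwarz gives $u_j^\top V_j^{-1}u_j\ge1/2$. Each update thus multiplies the determinant by at least $3/2$. Bounding the final determinant by its trace gives
$$(3/2)^{x}\le1+x\Gamma^{2A},\qquad x=T_0/n_A=16\lceil A\log_2\Gamma\rceil.$$
But $(3/2)^x\ge2^{x/4}\,2^{x/4}\ge x\Gamma^{4A}$, a contradiction. ∎

As long as $\Theta$ is nonempty, $\mathcal K$ lies in $\mathcal B(2B)$ and contains a ball of radius $\varepsilon/2$. We may therefore take $J=O(T\tau^{-1}d\ln(4B/\varepsilon))$. Substituting in (7) gives
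$$(ed/k_*)^{O(k_*)}\,\mathrm{poly}(d,H,A,B,1/\eta,\ln(1/\zeta))\tag{10}$$
queries.

### 5.3 Short horizons

Fix an integer $1\le k\le d$, and put
$$\varepsilon=\frac{\eta}{3\sqrt d\,H(4A)^{H/(2k)}},\qquad n_k=\binom{d+k-1}k.$$
Before each walk, let $Z=(\Theta-\Theta)\cup\mathcal B(\varepsilon)$. Choose a probability measure $\mu$ on $Z$ that maximizes the determinant of
$$\Sigma=\int z^{\otimes k}(z^{\otimes k})^\top\,d\mu(z)$$
on the $n_k$-dimensional space of symmetric tensors. The walk uses
$$\omega(x)=\Big(\int\langle x,z\rangle^{2k}\,d\mu(z)\Big)^{1/(2k)}.$$
The Kiefer–Wolfowitz theorem (1960) states that a determinant-maximizing measure satisfies $(z^{\otimes k})^\top\Sigma^{-1}z^{\otimes k}\le n_k$ for all $z\in Z$. Since $n_k\le d^k$, Cauchy–Schwarz gives
$$|\langle x,z\rangle|\le\sqrt d\,\omega(x)\qquad(z\in Z).\tag{11}$$

**Lemma 5.2.** *If a walk leaves $\Theta$ nonempty, the new matrix satisfies $\det\Sigma'\le\frac89\det\Sigma$.*

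*Proof.* Use primes for the objects after the walk. Let $\lambda_i$ be the eigenvalues of $\Sigma^{-1}\Sigma'$. The measure $(\mu+\mu')/2$ was feasible before the walk, so $\prod_i\frac{1+\lambda_i}2\le1$. Hence
$$\prod_i\lambda_i\le\prod_i\frac{4\lambda_i}{(1+\lambda_i)^2}.$$
Every factor on the right is at most $1$. If some $\lambda_i\notin[1/2,2]$, its factor is at most $8/9$ and we are done.

Otherwise $2^{-1/(2k)}\omega\le\omega'\le2^{1/(2k)}\omega$. At each probe of the walk, every $z\in Z'$ satisfies
$$|\langle\varphi(s_h),z\rangle|\le\max_a|\langle\hat p_a,z\rangle|+2\varepsilon.$$
For a difference of two surviving parameters, this follows by subtracting their approximate Bellman equations. For $z\in\mathcal B(\varepsilon)$ it is immediate.

Take $L^{2k}(\mu')$ norms, bounding the $2k$-th power of the maximum by the sum of the $2k$-th powers. This gives $\omega'(\varphi(s_h))\le A^{1/(2k)}\max_a\omega'(\hat p_a)+2\varepsilon$. Passing to $\omega$ and using (6),
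$$\omega(\varphi(s_h))\le(4A)^{1/(2k)}\,\omega(\varphi(s_{h+1}))+3\varepsilon.$$
Iterating to $\bot$ yields $\omega(\varphi(s))\le3H\varepsilon(4A)^{H/(2k)}=\eta/\sqrt d$. By (11), the estimator would have stopped before this walk, a contradiction. ∎

Since $\mathcal B(\varepsilon)\subseteq Z\subseteq\mathcal B(2B)$, the optimal determinant can fall by a total factor of at most $(2B/\varepsilon)^{2kn_k}$. We may take $J=O(kn_k\ln(2B/\varepsilon))$, and (7) gives
$$(ed/k)^{O(k)}(4A)^{H/k}\,\mathrm{poly}(d,H,A,B,1/\eta,\ln(1/\zeta))\tag{12}$$
queries.

### 5.4 From value estimates to a planner

*Proof of Theorem 1.2.* Use whichever estimator has the smallest bound among (10) and (12). Set $\eta=\delta/(8H)$ and $\zeta_0=\delta/(2H^2)$.

For $\mathcal M^v$ and $\mathcal M^{v/q}$, draw $N_0=\lceil(H/\eta)^2\ln(4A/\zeta_0)\rceil$ transitions for each action at the current state $s$. Estimate $v^\star$ at every sampled successor, with failure probability $\zeta_0/(2AN_0)$. All states involved are reachable. Averaging reward plus estimated value gives every $q^\star(s,a)$ to accuracy $2\eta$, with probability at least $1-\zeta_0$.

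For $\mathcal M^q\cap\mathcal M^{\rm Pdet}$, form an MDP whose states are the pairs $(s,a)$, with features $\varphi_q(s,a)$. Action $a'$ at $(s,a)$ draws $(R,S')$ from the original pair, pays $R$, and moves to $(S',a')$, or to $\bot$ if $S'=\bot$. Because $S'$ is deterministic, backward induction shows that the optimal value of the state $(s,a)$ is $q^\star(s,a)$. Each new query costs one original query. Running the estimator at the $A$ pairs $(s,a)$, with failure probability $\zeta_0/A$ each, gives the same guarantee as before.

In both cases, return an action $a$ with the largest estimate. Conditionally on the past,
$$\mathbb E[v^\star(s)-q^\star(s,a)]\le4\eta+H\zeta_0=\delta/H.$$
The expected loss of an episode is the sum of these expected gaps over its $H$ steps. The planner is therefore $\delta$-sound, and its cost satisfies (2). ∎

## Appendix A. Calculating the exponent (the proof of Theorem 1.3)

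Put
$$Y=H\ln A,\qquad z=\ln(e+d^2/Y),\qquad k_H=\sqrt{Y/z},\qquad\kappa=d\wedge A\wedge k_H.$$
The function $L(x)=x\ln(ed/x)$ increases on $(0,d]$, and $L(d\wedge A)=\Theta(\min\{d,A\ln(e+d/A)\})$.

If $k_H\le d$, then $\ln(ed/k_H)=1+\frac12\ln(zd^2/Y)$ lies in $[z/2,3z/2]$. If $k_H>d$, then $Y\ge d^2$ and $\sqrt{Yz}\ge d$. Consequently,
$$L(\kappa)=\Theta(\Lambda),\qquad\kappa L(\kappa)\le2Y,\qquad\kappa L(\kappa)\ge Y/2\ \text{ if }\kappa<d\wedge A.\tag{13}$$

**Upper bound.** If $\kappa=d\wedge A$, use the first term of (2). Otherwise use the second with $k=\lceil\kappa\rceil$. Then $L(k)\le L(\kappa)+\ln(ed)$, and (13) gives $H\ln(4A)/k\le3Y/\kappa\le6L(\kappa)$.

**Lower bound.** If $\kappa$ is bounded by an absolute constant, then $\Lambda=O(\ln(ed))$ and the claim is trivial. Otherwise set
$$\rho=d/\kappa,\qquad R=\min\{\ln A,\ \rho^c\ln(eA/\kappa)\}\ge1,$$
$$\chi_0^2=\max\Big\{1,\frac{\kappa L(\kappa)}{HR}\Big\},\qquad k=\lfloor\kappa/\chi_0\rfloor,$$
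with $c$ from Theorem 1.1. All conditions in (1) hold, except possibly $C\le k\le H$.

- If $k<C$, then $\Lambda/\chi_0=O(\ln(ed))$, and the claim is trivial.
- If $k>H$, the last inequality of (1) gives $k\ln(e\rho)\le\ln A$. Thus $\Lambda/\chi_0=O(\ln A)$, and the claim is again trivial.
- Otherwise Theorem 1.1 gives $\ln\mathcal C^\star_{\rm GA}=\Omega(\Lambda/\chi_0)$.

It remains to bound $\chi_0$. By (13) and $\kappa L(\kappa)\le d^2$,
$$\chi_0^2\le2\max\Big\{1,\frac{\ln A}{\rho^c\ln(eA/\kappa)}\Big\},\qquad\chi_0^2\le\max\{1,d^2/H\}.$$
Since $\ln A/\ln(eA/\kappa)\le1+\ln\kappa$, we always have $\chi_0^2\le2\ln(ed)$. If $H\ge d^2$, then $\chi_0=1$.

Finally, choose $\epsilon'\in(0,1)$ with $(1+\epsilon')/(1-\epsilon')<1+\epsilon$. The first bound gives $\chi_0=O_\epsilon(1)$ if $\kappa=O_\epsilon(1)$, if $A\ge\kappa^{1+\epsilon'}$, or if $d\ge\kappa^{1+\epsilon'}$.

In the remaining case, $\kappa$ is large, $\kappa\le d,A<\kappa^{1+\epsilon'}$, and
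$$\kappa^{2-2\epsilon'}\le\kappa^2/\ln A\le H<d^2.$$
Then $d$, $A$ and $\sqrt H$ all lie in $[\kappa^{1-\epsilon'},\kappa^{1+\epsilon'}]$, which the hypothesis on their maximum and minimum excludes. ∎
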